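# Estimation Error and Age of Information Agree up to Constants Under Every Causal Policy in Dynamic Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nodes that track Gaussian random walks by caching and relaying samples over a dynamic multi-hop network. If decisions ignore the sources, the mean-square error is proportional to the mean age of information (AoI). This identity fails once decisions depend on the sources. We show that it survives up to absolute constants. For every causal policy, network, node pair and horizon, the time-average error is bounded above and below by constant multiples of that policy's own time-average AoI, and the analogous statement holds for every moment. Relays may select samples in hindsight, so timestamps need not be stopping times, and we show that one relay already violates the constant given by the classical inequality for stopped Brownian motion. For $d$-dimensional sources the identity holds with relative error $O(d^{-1/2})$ under every causal policy, and this rate is optimal. As an application, any softmax actor with uniformly bounded logits has error $\Omega(M\log M)$ on every $M$-node network, even if it observes the true estimation errors.

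**Index Terms.** Remote estimation, age of information, non-oblivious policies, multi-hop networks, martingale inequalities

## I. Introduction

Cooperating sensors, robots and vehicles need current estimates of each other's states. Protocols for this task are often designed for the age of information (AoI) [2], which depends only on timestamps. The quantity of actual interest is usually the estimation error.

Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti [1] study both objectives in a dynamic multi-hop network in which every node tracks the random walk observed by every other node. Their Lemma 1 shows that error and AoI are proportional under *oblivious* policies, whose decisions are independent of the sources. They note that the lemma fails for *non-oblivious* policies, and they train graphical multi-agent reinforcement learning (MARL) policies for both classes.

We ask how badly the lemma can fail. Can relays that watch the estimation error keep a network accurate with arbitrarily old packets? Three difficulties arise.

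1. *Dependent decisions:* Conditioning on the age changes the law of the innovations that make up the error.
2. *Selection in hindsight:* A relay may forward an old sample precisely because the source has returned to its value.
3. *Arbitrary policies and topologies:* A learned policy on a changing graph need not have thresholds, regeneration times or a stationary law.

The first difficulty has been studied for single-hop systems. Level-triggered sampling of Brownian motion beats periodic sampling at the same rate by a factor of three [3]. Optimal signal-aware samplers are known for channels with random delay [4] and with erasures [5], and an approximate analysis finds a gain close to three under random access [6]. These results concern optimal or specially designed policies. Ramakanth, Tripathi and Modiano [7] bound the error of correlated random walks on both sides by weighted ages, for oblivious schedules only. In networked control, policies with the same mean age can have very different costs [8].

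The second difficulty is absent when every delivered sample is fresh. Timestamps are then stopping times, and the Burkholder–Davis–Gundy inequality [9], with the best constants of Davis [10], answers our question (Proposition 1). That inequality is false at general random times, where only weaker bounds hold [11]. Such times do occur in [1], whose non-oblivious actor is given the current squared error of each cached sample.

As for the third difficulty, the AoI of multi-hop protocols can often be computed or bounded, as in the analysis of gossip [12]. We know of no earlier result that turns a bound on the AoI of a non-oblivious multi-hop policy into a bound on its error.

Our contributions are as follows.

1. **Equivalence for all causal policies.** Time-average moments of the error and of the square root of the AoI agree up to constants that depend only on the order of the moment (Theorem 1). The lower bound is the main step.
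2. **Limits and sharpness.** One relay can push the ratio of error to AoI below the single-hop bound $5-2\sqrt6$ (Theorem 2). In dimension $d$, the largest relative deviation from the oblivious identity is of exact order $d^{-1/2}$ (Theorem 3).
3. **Consequences for graphical MARL.** Observing the sources gains at most a constant factor on any network (Corollary 1). Bounding the logits of the actor can lose an unbounded factor (Theorem 4).

## II. System Model

We follow [1]. There are $M$ nodes and time is slotted. Node $j$ observes

$$\zeta^{(j)}_{k+1}=\zeta^{(j)}_k+\Lambda^{(j)}_k,\qquad \zeta^{(j)}_0=0,$$

where the $\Lambda^{(j)}_k\sim\mathcal N(0,\sigma^2)$ are independent. Node $i$ caches one sample of each source $j$, with timestamp $\tau^{(i)}_{j,k}$, and uses that sample as its estimate. Initially all timestamps are zero, and $\tau^{(j)}_{j,k}=k$.

In each slot a node either stays silent or sends one cached packet to one neighbor. A receiver discards stale packets. Thus, if node $u$ delivers its packet of source $j$ to node $i\ne j$ in slot $k$, then

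$$\tau^{(i)}_{j,k+1}=\max\{\tau^{(i)}_{j,k},\tau^{(u)}_{j,k}\},\tag{1}$$

and otherwise the timestamp is unchanged. In [1], transmissions fail when they share a receiver or cross on an edge. Our bounds do not use this rule, and the graph may change in every slot.

### A. Objectives and Policies

Let $\mathcal F_k$ contain the source values up to time $k$, together with the graphs, random choices and channel outcomes of slots $0,\dots,k$. A policy is *causal* if the innovations $(\Lambda_k^{(j)})_j$ are independent of $\mathcal F_k$ for every $k$. This covers every policy in [1]. It also covers centralized policies that see all past and present source values.

The AoI is $h^{(i)}_{j,k}=k-\tau^{(i)}_{j,k}$, and the error $\xi^{(i)}_{j,k}$ is $\zeta^{(j)}_k$ minus the cached sample. The two objectives are

$$L^\pi=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=1}^K\sum_{i,j}\mathbb E\big(\xi^{(i)}_{j,k}\big)^2,\qquad J^\pi=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=1}^K\sum_{i,j}\mathbb E\,h^{(i)}_{j,k}.$$

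For oblivious policies, $L^\pi=\sigma^2J^\pi$ [1, Lemma 1].

### B. Timestamp Processes

Fix $i\ne j$ and drop these indices, so that $h_k=k-\tau_k$ and $\xi_k=\zeta_k-\zeta_{\tau_k}$.

**Definition 1.** An integer-valued process $(\tau_k)$ with $\tau_0=0$ is *admissible* if, for every $k\ge0$,

- (P1) $\tau_k\le\tau_{k+1}\le k$;
- (P2) $\tau_{k+1}$ is $\mathcal F_k$-measurable.

By (1), every causal policy produces admissible timestamps. Property (P2) does not make $\tau_{k+1}$ a stopping time, since the event $\{\tau_{k+1}=s\}$ may depend on the whole path between times $s$ and $k$.

## III. Preliminaries

### A. Brownian Embedding

In all proofs we take $\sigma=1$. Joining consecutive values of $\zeta$ by independent Brownian bridges gives a standard Brownian motion $B$ with $B_k=\zeta_k$. For $t\in[k,k+1)$, let $\mathcal F_t$ now be generated by the original $\mathcal F_k$ and $(B_s)_{s\le t}$. By causality, $B$ is a Brownian motion in this filtration, and (P2) still holds.

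For $q>2$ there are constants $0<a_q\le b_q<\infty$ such that every bounded stopping time $T$ satisfies [9], [10]

$$a_q\,\mathbb E\,T^{q/2}\le \mathbb E|B_T|^q\le b_q\,\mathbb E\,T^{q/2}.\tag{2}$$

The best constants for $q=4$ are $a_4=(3-\sqrt6)^2$ and $b_4=(3+\sqrt6)^2$ [10].

### B. Rounds

We recover stopping times by a device similar to the rounds used for asynchronous iterations [13]. A round ends when the receiver is sent a sample taken after the round began. Formally, fix a horizon $K$, put $T_{-1}=T_0=0$, and define

$$T_{n+1}=K\wedge\inf\{k\ge0:\tau_{k+1}>T_n\},\qquad \ell_n=T_{n+1}-T_n.$$

Sums over rounds run over $0\le n<K$, and sums over slots run over $1\le k\le K$.

**Lemma 1.** For an admissible process, the $T_n$ are nondecreasing stopping times with $T_K=K$, and

$$T_{n-1}\le\tau_k\le T_n\qquad\text{whenever }T_n<k\le T_{n+1}.\tag{3}$$

Moreover, for $p>0$, $q=p+2$ and $A=\sum_n\mathbb E\,\ell_n^{q/2}$,

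$$\frac2qA\le\sum_k\mathbb E\,h_k^{p/2}\le2^{p/2}A.\tag{4}$$

*Proof.* Since $\tau_{k+1}\le k$, we have $T_{n+1}\ge(T_n+1)\wedge K$. For $k<K$,

$$\{T_{n+1}\le k\}=\bigcup_{l<k}\{T_n=l,\ \tau_{k+1}>l\},$$

which lies in $\mathcal F_k$ by induction on $n$. If $T_n<k\le T_{n+1}$, then $\tau_k\le T_n$ by the definition of $T_{n+1}$. Also $\tau_k\ge\tau_{T_n+1}\ge T_{n-1}$. This proves (3).

Hence $k-T_n\le h_k\le\ell_{n-1}+\ell_n$ in round $n$. The left inequality in (4) follows from $\sum_{l=1}^{\ell}l^{p/2}\ge(2/q)\ell^{q/2}$. For the right one, the inequalities of Hölder and Minkowski give

$$\sum_n\mathbb E\,\ell_n(\ell_{n-1}+\ell_n)^{p/2}\le A^{2/q}(2^{q/2}A)^{p/q}=2^{p/2}A.\qquad\blacksquare$$

### C. Direct Delivery

The single-hop case is a restatement of Davis's inequality.

**Proposition 1.** If $(\tau_k)$ is admissible and $\tau_{k+1}\in\{\tau_k,k\}$ for all $k$, then

$$5-2\sqrt6\ \le\ \frac{\sum_k\mathbb E\,\xi_k^2}{\sigma^2\sum_k\mathbb E\,h_k}\ \le\ 5+2\sqrt6 .$$

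*Proof.* Here $\tau_k=T_n$ throughout round $n$, so $\sum_k\mathbb Eh_k=\frac12\sum_n\mathbb E\ell_n^2+\frac K2$. By (P2), $\mathbb E\xi_k^2=\int_{k-1}^k\mathbb E(B_t-B_{\tau_k})^2dt+\frac12$. Itô's formula, used as in [4], then gives

$$\sum_k\mathbb E\xi_k^2=\frac16\sum_n\mathbb E(B_{T_{n+1}}-B_{T_n})^4+\frac K2.$$

Apply (2), noting that $(3\pm\sqrt6)^2/3=5\pm2\sqrt6$. $\blacksquare$

## IV. Fundamental Analysis

### A. Equivalence of Error and AoI

**Theorem 1 (equivalence under causal policies).** For each $p>0$ there are constants $0<c_p\le C_p<\infty$, depending only on $p$, such that every admissible timestamp process and every horizon $K$ satisfy

$$c_p\,\sigma^p\sum_{k=1}^K\mathbb E\,h_k^{p/2}\ \le\ \sum_{k=1}^K\mathbb E|\xi_k|^p\ \le\ C_p\,\sigma^p\sum_{k=1}^K\mathbb E\,h_k^{p/2}.\tag{5}$$

In particular, every causal policy on every network satisfies

$$c_2\,\sigma^2J^\pi\le L^\pi\le C_2\,\sigma^2J^\pi.\tag{6}$$

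*Proof.* See Appendix A. $\blacksquare$

The idea behind the lower bound is as follows. By (3), the estimate during a round lies in the interval that the source covered during the previous round. If the error is small, successive intervals are almost nested, so their midpoints move little in total. Yet each interval contains a piece of the Brownian path, and a convexity argument shows that the midpoints must move to follow it.

The proof gives $c_2=7\cdot10^{-8}$ and $C_2=220$, which we have not optimized. The content of (6) is that the constants do not depend on the network size, topology, channel or policy. Every scaling law for the AoI of a policy is therefore a scaling law for its error, and one objective is finite exactly when the other is.

### B. The Effect of Relays

Selection in hindsight does help, so Theorem 1 cannot hold with the constants of Proposition 1.

**Theorem 2 (one relay beats the single-hop bound).** On the complete graph with three nodes, there are a centralized causal policy and a node pair for which

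$$\lim_{K\to\infty}\frac{\sum_{k=1}^K\mathbb E\,\xi_k^2}{\sigma^2\sum_{k=1}^K\mathbb E\,h_k}<5-2\sqrt6 .$$

*Proof.* See Appendix B. $\blacksquare$

The next result identifies what keeps this advantage bounded.

**Proposition 2.** For $p=2$, no positive constant works in the lower bound of (5) if (i) timestamps may decrease, (ii) timestamps may depend on the future, or (iii) the sum over slots is replaced by a single slot.

*Proof.* (i) Let $\tau_{k+1}$ be the first $s\le k$ with $|\zeta_k-\zeta_s|\le1$. Then $\mathbb E\xi_{k+1}^2\le2$. By time reversal, $\mathbb P(h_{k+1}\le r)$ is the probability that the walk avoids $[-1,1]$ at times $r,\dots,k$. This tends to zero by recurrence, so $\mathbb Eh_k\to\infty$.

(ii) Split time into blocks of length $l$. Call a block quiet if the walk stays within $\epsilon\sqrt l$ of its value at the start of the block. This has probability $P\ge P_\epsilon:=\mathbb P(\max_{t\le1}|B_t|\le\epsilon)>0$. Hold the starting sample throughout each quiet block, and put $\tau_k=k-1$ elsewhere. Per block, the expected sum of squared errors is at most $l+P\epsilon^2l^2$, and the expected sum of ages is at least $Pl^2/2$. Let $l\to\infty$ and then $\epsilon\to0$.

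(iii) Fix $l$. Keep $\tau_{k+1}=0$ while $\max_{s\le k}|\zeta_s|\le\epsilon\sqrt l$, and put $\tau_{k+1}=k$ afterwards. With $P=\mathbb P(\tau_l=0)\ge P_\epsilon$, we have $\mathbb E\xi_l^2\le1+P\epsilon^2l$ and $\mathbb Eh_l\ge Pl$. Take the same limits. $\blacksquare$

By part (i), the rule that stale packets are discarded is essential once relays can observe the source.

### C. Vector Sources

Now let the sources take values in $\mathbb R^d$, with $\Lambda_k\sim\mathcal N(0,\sigma^2I_d)$, and let a packet carry a whole vector. Theorem 1 applies to each coordinate. For large $d$ the oblivious identity becomes asymptotically exact, uniformly over policies.

**Theorem 3 (high-dimensional sources).** There is an absolute constant $C$ such that, for every $d$, every $K$ and every admissible timestamp process,

$$\sum_{k=1}^K\mathbb E\left|\frac{\|\xi_k\|^2}{d\sigma^2}-h_k\right|\le\frac C{\sqrt d}\sum_{k=1}^K\mathbb E\,h_k.\tag{7}$$

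Conversely, there is an absolute $c>0$ such that, for every $d$, the limit of $\sum_k\mathbb E\|\xi_k\|^2\big/\big(d\sigma^2\sum_k\mathbb Eh_k\big)$ is at least $1+c/\sqrt d$ for one admissible process and at most $1-c/\sqrt d$ for another.

*Proof.* See Appendix C. $\blacksquare$

## V. Consequences for Graphical MARL

We return to scalar sources.

### A. The Value of Observing the Sources

By (6), a policy that is within a factor $\rho$ of optimal for one objective, in any class of causal policies, is within a factor $\rho C_2/c_2$ for the other. Thus a policy remains order-optimal for the error when transferred to larger networks if and only if it remains order-optimal for the AoI. We can also compare the two policy classes of [1].

**Corollary 1.** Suppose that the graphs and the channel randomness are independent of the sources, and that the nodes share a random seed. For every causal policy $\pi$ there is an oblivious policy $\pi'$ with $L^{\pi'}\le L^\pi/c_2$. If $\pi$ is decentralized, so is $\pi'$.

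*Proof.* From the seed, all nodes generate the same independent copy of the $M$ sources. They run $\pi$, replacing each source value in their observations by the simulated value with the same origin and timestamp. Packets still carry true samples. The timestamps have the same law as under $\pi$ and are independent of the true sources. Hence $L^{\pi'}=\sigma^2J^{\pi}\le L^\pi/c_2$. $\blacksquare$

### B. Actors with Bounded Logits

**Definition 2.** A causal policy is *$\kappa$-diffuse* if, for all $u,j,k$, node $u$ sends its packet of source $j$ in slot $k$ with conditional probability at most $\kappa/M$, given everything that precedes the actions of that slot.

The actor of [1] draws an (origin, receiver) pair from a softmax with logits $\hat y\vartheta\hat y^{T}$, where $\hat y$ is the output of a graph recurrent network and $\vartheta$ is a learned matrix. We count the initial samples as cached, so each neighbor can be paired with all $M$ origins. If the logits lie in $[-w,w]$, the actor is then $e^{2w}$-diffuse.

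For example, the output activation $\tanh$ meets Assumption 2 of [1] and gives $w=\sum_{g,g'}|\vartheta_{gg'}|$. This value does not depend on $M$, the features or the recurrence depth. With the same convention, the uniform and age-based baselines of [1] are $1$-diffuse and $e$-diffuse, respectively.

**Theorem 4 (cost of bounded logits).** On any sequence of $M$-node graphs, every $\kappa$-diffuse policy satisfies

$$L^\pi\ge c_2\,\sigma^2\,\frac{M(\ln M-1)}{\kappa}.\tag{8}$$

On a fixed connected graph with hop distance $\Delta$ and $\bar\Delta=M^{-2}\sum_{i,j}\Delta(i,j)$, it also satisfies

$$L^\pi\ge c_2\,\sigma^2\,\frac{M(\bar\Delta-1)}{e\kappa}.\tag{9}$$

*Proof.* See Appendix D. $\blacksquare$

The underlying bounds on the AoI use the standard growth estimate from rumor spreading; compare the logarithmic age in [12]. Theorem 1 is what makes them apply to an actor that sees the true errors.

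For fixed $\kappa$, both bounds can exceed the optimum by an unbounded factor. Let $M\ge3$.

- On the complete graph, let each node send its own sample to a uniformly random neighbor. A given pair is updated with probability $\frac1{M-1}(1-\frac1{M-1})^{M-1}\ge\frac1{4M}$ in each slot. So $L^\pi\le4\sigma^2M$, whereas (8) has order $M\log M$.
- On a ring, let each node send its own sample clockwise once every $M-1$ slots, and forward the packet just received in the other slots. There are no collisions, and $L^\pi\le2\sigma^2M$, whereas (9) has order $M^2$.

This is consistent with the transferability theorems of [1], which compare actor outputs across graphs and do not assert near-optimal error. It shows that an actor can remain order-optimal on growing complete graphs or rings only if its logits grow with $M$.

## VI. Conclusion and Future Research

For Gaussian random walks, no causal sampling and relaying rule separates the time-average error from the time-average AoI by more than a constant factor. Relays lower the best constant in the lower bound, and both constants tend to one as the source dimension grows.

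We have not determined the best constants for scalar sources. Our results place the best $c_2$ in $[7\cdot10^{-8},\,5-2\sqrt6)$. They concern the last-sample estimator of [1], and do not cover decoders that infer information from the timing or identity of packets. Stable autoregressive sources are a natural next case.

## Appendix A: Proof of Theorem 1

Let $q=p+2$. Write the interval covered in round $n$ as

$$I_n=\{B_t:T_n\le t\le T_{n+1}\}=[m_n-r_n,\ m_n+r_n].$$

Thus $I_{-1}=\{0\}$. The interval $I_{n-1}$ is $\mathcal F_{T_n}$-measurable and contains $B_{T_n}$. Define the overshoot

$$\delta_n=\max_{T_n\le t\le T_{n+1}}\operatorname{dist}(B_t,I_{n-1}).$$

Let $A$ be as in Lemma 1, and put

$$S=\sum_n\mathbb E|B_{T_{n+1}}-B_{T_n}|^q,\qquad R=\sum_n\mathbb E\,r_n^q,\qquad D=\sum_n\mathbb E\,\delta_n^q.$$

All stopping times are bounded by $K$, and $\max_{t\le K}|B_t|$ has all moments. Hence these sums are finite and optional stopping applies throughout.

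The length $2r_n$ is the sum of the maxima of $(B_t-B_{T_n})^+$ and $(B_t-B_{T_n})^-$ over the round. By convexity, $r_n^q$ is at most half the sum of the $q$th powers of these maxima. Doob's inequality for each of them, together with (2), gives

$$R\le\beta S,\qquad a_qA\le S\le b_qA,\qquad\text{where }\beta=\tfrac12\big(\tfrac q{q-1}\big)^q.\tag{10}$$

**Step 1: the upper bound.** By (3), $B_{\tau_k}\in I_{n-1}$ in round $n$. Since $I_{n-1}$ and $I_n$ intersect, $|\xi_k|\le2r_{n-1}+2r_n$. The inequalities of Hölder and Minkowski give

$$\sum_k\mathbb E|\xi_k|^p\le2^p\sum_n\mathbb E\,\ell_n(r_{n-1}+r_n)^p\le4^pA^{2/q}R^{p/q}\le4^p(\beta b_q)^{p/q}A.$$

By (4), the upper bound holds with $C_p=\frac q2\,4^p(\beta b_q)^{p/q}$.

**Step 2: the error controls the overshoots.** Put $\theta_p=1$ for $p\ge1$ and $\theta_p=2$ for $p<1$. We show that

$$D\le\beta q(q-1)\,\theta_p\sum_k\mathbb E|\xi_k|^p.\tag{11}$$

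Condition on $\mathcal F_{T_n}$ and let $f_n(x)=\operatorname{dist}(x,I_{n-1})$. This function is convex and vanishes at $B_{T_n}$. Also, $f_n^q$ is twice continuously differentiable, with second derivative $q(q-1)f_n^p$. Doob's inequality for the submartingale $f_n(B_t)$, followed by Itô's formula, yields

$$\mathbb E\,\delta_n^q\le2\beta\,\mathbb Ef_n(B_{T_{n+1}})^q=\beta q(q-1)\,\mathbb E\int_{T_n}^{T_{n+1}}f_n(B_t)^p\,dt.$$

If $T_n<k\le T_{n+1}$ and $t\in(k-1,k)$, then $f_n(B_t)\le|B_t-B_{\tau_k}|$ by (3). Summing over rounds,

$$D\le\beta q(q-1)\sum_k\int_{k-1}^k\mathbb E|B_t-B_{\tau_k}|^p\,dt.$$

By (P2), $\xi_k$ is the sum of $B_t-B_{\tau_k}$ and the independent symmetric increment $B_k-B_t$. Therefore $\mathbb E|B_t-B_{\tau_k}|^p\le\theta_p\mathbb E|\xi_k|^p$. For $p\ge1$ this is Jensen's inequality. For $p<1$ it holds because the increment increases the absolute value with conditional probability at least $1/2$. This proves (11).

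**Step 3: the overshoots control the motion.** Since $I_n$ lies within distance $\delta_n$ of $I_{n-1}$,

$$|m_n-m_{n-1}|\le w_n:=r_{n-1}+\delta_n-r_n.$$

Let $x_n=|B_{T_{n+1}}-m_n|$, so that $x_n\le r_n$. As $w_n\ge0$, the function $x\mapsto(x+w_n)^q-x^q$ is nondecreasing on $[0,\infty)$. Hence

$$|B_{T_{n+1}}-m_{n-1}|^q-x_n^q\le(x_n+w_n)^q-x_n^q\le(r_{n-1}+\delta_n)^q-r_n^q.$$

Define the potential $\Phi_n=r_n^q-x_n^q\ge0$, with $\Phi_{-1}=0$. The last display rearranges to

$$\Phi_n-\Phi_{n-1}\le\big[(r_{n-1}+\delta_n)^q-r_{n-1}^q\big]-\big[|B_{T_{n+1}}-m_{n-1}|^q-|B_{T_n}-m_{n-1}|^q\big].\tag{12}$$

There is a constant $\gamma>0$, depending only on $q$, such that for all real $x,y$,

$$|x+y|^q-|x|^q-q|x|^{q-2}xy\ge\gamma|y|^q.\tag{13}$$

Indeed, by homogeneity and symmetry we may take $y=1$. The left side is then $q(q-1)\int_0^1(1-s)|x+s|^p\,ds$, which is continuous, positive, and tends to infinity with $|x|$.

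Apply (13) with $x=B_{T_n}-m_{n-1}$ and $y=B_{T_{n+1}}-B_{T_n}$. The linear term has mean zero because $x$ is $\mathcal F_{T_n}$-measurable. So the second bracket in (12) has mean at least $\gamma\,\mathbb E|B_{T_{n+1}}-B_{T_n}|^q$.

Now sum (12) over $n$ and use $\Phi_{K-1}\ge0$. With $R'=\sum_n\mathbb E\,r_{n-1}^q$, Minkowski's inequality gives

$$R'+\gamma S\le\sum_n\mathbb E(r_{n-1}+\delta_n)^q\le\big(R'^{1/q}+D^{1/q}\big)^q.$$

The function $z\mapsto(z+\gamma S)^{1/q}-z^{1/q}$ is nonincreasing, and $R'\le R\le\beta S$. Consequently,

$$D\ge\big((\beta+\gamma)^{1/q}-\beta^{1/q}\big)^q\,S.\tag{14}$$

**Step 4: conclusion.** Combining (11), (14), (10) and (4) proves the lower bound with

$$c_p=\frac{a_q\big((\beta+\gamma)^{1/q}-\beta^{1/q}\big)^q}{2^{p/2}\,\beta\,q(q-1)\,\theta_p}.$$

For $p=2$ we have $\beta=128/81$. We may take $\gamma=1/3$, the minimum of $6x^2+4x+1$. This gives $c_2>7\cdot10^{-8}$ and $C_2<220$. Averaging (5) over node pairs proves (6), since pairs with $i=j$ contribute zero to both objectives. $\blacksquare$

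## Appendix B: Proof of Theorem 2

We construct one cycle of a policy in continuous time and then discretize it. The cycle uses a square-root boundary, as in the extremal examples for (2) [10], and adds one relayed packet.

Put $\alpha_\pm=3\pm\sqrt6$ and $\lambda=5-2\sqrt6$, and define

$$V(x,u)=(x^2-\alpha_-u)^2,\qquad H(x,u)=(x^2-\alpha_-u)(x^2-\alpha_+u).$$

Direct differentiation gives

$$\big(\partial_u+\tfrac12\partial_x^2\big)V=2\sqrt6\,(x^2-\lambda u),\qquad\big(\partial_u+\tfrac12\partial_x^2\big)H=0.\tag{15}$$

**Step 1: exit from a parabola.** Let $b=\alpha_--\epsilon$, where $0<\epsilon\le1/20$. Given $(x,u)$ with $x^2<bu$, let $\theta$ be the first $t$ with $(x+B_t)^2=b(u+t)$. On the region $x^2\le bu$ we have

$$\epsilon(\alpha_+-b)u^2\le H(x,u)\le3u^2,$$

with equality on the left at the boundary. Stopping the martingale $H(x+B_t,u+t)$ at $\theta\wedge N$ and letting $N\to\infty$ shows that $\mathbb E\theta^2<\infty$. Dominated convergence then gives

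$$\mathbb E(u+\theta)^2=\frac{H(x,u)}{\epsilon(\alpha_+-b)},\qquad \mathbb EV(x+B_\theta,u+\theta)=\epsilon^2\,\mathbb E(u+\theta)^2\le\epsilon u^2.\tag{16}$$

**Step 2: the cycle.** The destination starts with the sample $B_0$. Let $T=\inf\{t\ge1:B_t^2\ge bt\}$. The source refreshes the relay at the times $1,2,4,\dots$ that do not exceed $T$. Call the last of these $U$.

On the event $E=\{(B_T-B_U)^2<b(T-U)\}$, the relay delivers $B_U$ at time $T$, and we put

$$T'=\inf\{t\ge T:(B_t-B_U)^2\ge b(t-U)\}.$$

Off $E$, put $T'=T$. At time $T'$ the source delivers a fresh sample and the cycle ends.

By (16), $T$ and $T'$ have finite second moments, and $\mathbb ET^2\to\infty$ as $\epsilon\to0$. Let $\xi_t$ and $h_t$ be the destination's error and age. For $1<t<T'$ we have $\xi_t^2\le bh_t\le bT'$. So Itô's formula, (15) and dominated convergence give

$$2\sqrt6\,\mathbb E\!\int_0^{T'}\!(\xi_t^2-\lambda h_t)\,dt=\mathbb EV(B_T,T)-\Gamma+\mathbb E[V(B_{T'}-B_U,T'-U);E],\tag{17}$$

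where $\Gamma=\mathbb E[V(B_T-B_U,T-U);E]$. The first term on the right is at most $\mathbb EV(B_1,1)+\epsilon^2\mathbb ET^2$. By (16), the last is at most $\epsilon\,\mathbb ET^2$.

**Step 3: the gain from the relay.** Below, $c$ denotes positive constants independent of $\epsilon$ and $m$. Fix $t=2^m$ with $m\ge0$.

Šidák's inequality [14] states that, for a centered Gaussian vector $(X_i)$, the events $\{|X_1|\le z_1\}$ and $\{|X_i|\le z_i\text{ for all }i\ge2\}$ are nonnegatively correlated. Apply it on finer and finer time grids to the constraints $B_s^2\le b's$, $1\le s\le t$, and let $b'\uparrow b$. This gives

$$\mathbb P\big(T>t,\ |B_t|\le\tfrac12\sqrt{bt}\big)\ge c\,\mathbb P(T>t).$$

On the event on the left, require further that $s\mapsto B_{st}/\sqrt{bt}$ stay, for $1\le s\le4$, within $0.05$ of the polygonal line through

$$(1,\ B_t/\sqrt{bt}),\quad(2,\ 1.35),\quad(3,\ 1.35),\quad(4,\ 2.1).$$

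The slopes are bounded and $1/2\le b\le1$. By Brownian scaling and the Cameron–Martin formula, this requirement has conditional probability at least $c$.

Such a path stays strictly between $\pm\sqrt s$ for $s\le3$ and exceeds $\sqrt s$ at $s=4$. Hence $3t<T<4t$, $U=2t$, and $0<B_T-B_U<0.7\sqrt{bt}$. Thus $E$ occurs and $V(B_T-B_U,T-U)\ge\alpha_-^2t^2/4$. These events are disjoint for different $m$, so

$$\Gamma\ge c\sum_{m\ge0}4^m\,\mathbb P(T>2^m)\ge\frac c3\,(\mathbb ET^2-1).$$

The right side of (17) is therefore at most $\mathbb EV(B_1,1)+c/3+(\epsilon^2+\epsilon-c/3)\,\mathbb ET^2$. Fix $\epsilon$ small enough that this is negative.

**Step 4: discretization.** The expected integral in (17) remains negative if the cycle ends at $T'\wedge N$, for a large integer $N$. By Brownian scaling, let one time unit consist of $l$ slots. Perform each transmission in the first slot that starts at or after its scheduled time. In the slot of the final fresh delivery, cancel any other transmission. The interpolating bridges serve as the policy's auxiliary randomness.

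This policy is causal and has no collisions. On $E$ we have $T>U$, so the relay receives its sample before it must forward it.

As $l\to\infty$, $l^{-2}$ times the cycle sum of $\xi_k^2-\lambda h_k$ converges almost surely to the truncated integral. It is dominated by $N(4\max_{t\le N}B_t^2+N)$, so its mean is negative for large $l$. Successive cycles are independent and identically distributed, with bounded lengths. The renewal-reward theorem completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 3

Here $B$ is $d$-dimensional, $C$ denotes absolute constants, and $\|\cdot\|_r$ is the $L^r$ norm. Put

$$N(s,t)=\|B_t-B_s\|^2-d(t-s)\quad\text{for }s\le t,$$

and $N(s,t)=0$ for $s>t$.

**Lemma 2.** For a bounded stopping time $T$, the variable $X=\sup_{0\le s\le t\le T}|N(s,t)|$ satisfies $\mathbb EX^2\le Cd\,\mathbb ET^2$.

*Proof.* Let $s\le s'\le v$. The difference $N(s,t)-N(s',t)$ equals $N(s,t)$ for $t\le s'$. For $t\ge s'$ it equals

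$$N(s,s')+2\langle B_{s'}-B_s,\ B_t-B_{s'}\rangle.$$

It is a martingale in $t$. At $t=v$ it is a sum of $d$ independent centered variables, each with $L^8$ norm at most $C\sqrt{(s'-s)v}$. The inequalities of Doob and Marcinkiewicz–Zygmund give

$$\Big\|\sup_{t\le v}|N(s,t)-N(s',t)|\Big\|_8\le C\sqrt{d(s'-s)v}.\tag{18}$$

For integers $m<n$, possibly negative, let

$$Y_{m,n}=\sup\big\{|N(s,t)-N(2^{m+1},t)|:\ 2^m\le s\le2^{m+1},\ t\le2^n\big\}.$$

Chain over the dyadic subintervals of $[2^m,2^{m+1}]$. Level $l$ has $2^l$ intervals of length $2^{m-l}$, so (18) and continuity give

$$\|Y_{m,n}\|_8\le C\sum_{l\ge0}2^{l/8}\sqrt{d\,2^{m-l}2^n}\le C\sqrt d\,2^{(m+n)/2}.$$

The variable $Y_{m,n}$ depends only on increments after time $2^m$, so it is independent of $\{T>2^m\}$.

Let $E_n=\{2^{n-1}<T\le2^n\}$. On this event, telescoping gives $X\le\sum_{j\ge1}Y_{n-j,n}$. Fix $j\ge1$. Since $E_n\subset\{T>2^{n-j}\}$, Hölder's inequality and independence yield

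$$\begin{aligned}\sum_{n\in\mathbb Z}\mathbb E[Y_{n-j,n}^2;E_n]&\le\Big(\sum_{n\in\mathbb Z}4^n\,\mathbb P(E_n)\Big)^{3/4}\Big(\sum_{n\in\mathbb Z}4^{-3n}\,\mathbb P(T>2^{n-j})\,\mathbb EY_{n-j,n}^8\Big)^{1/4}\\&\le Cd\,(\mathbb ET^2)^{3/4}\Big(4^{-j}\sum_{m\in\mathbb Z}4^m\,\mathbb P(T>2^m)\Big)^{1/4}\\&\le Cd\,2^{-j/2}\,\mathbb ET^2.\end{aligned}$$

Minkowski's inequality now gives $\|X\|_2\le C\sqrt{d\,\mathbb ET^2}\sum_{j\ge1}2^{-j/4}$. $\blacksquare$

To prove (7), let $X_n$ be the supremum of $|N(s,t)|$ over $T_{n-1}\le s\le t\le T_{n+1}$. Lemma 2, applied to the Brownian motion restarted at $T_{n-1}$, gives $\mathbb EX_n^2\le Cd\,\mathbb E(\ell_{n-1}+\ell_n)^2$. By (3), Cauchy–Schwarz and (4),

$$\sum_k\mathbb E|N(\tau_k,k)|\le\sum_n\mathbb E\,\ell_nX_n\le C\sqrt d\sum_n\mathbb E\,\ell_n^2\le2C\sqrt d\sum_k\mathbb E\,h_k.$$

Dividing by $d$ proves (7).

For the converse, use direct delivery. After a delivery in slot $k$, deliver again in slot $k+1$ if $\|\Lambda_k\|^2\le d$, and in slot $k+2$ otherwise. The ages in one cycle sum to at most $3$. The expected cycle sum of $\|\xi\|^2-dh$ is $\mathbb EZ^+$, where $Z=\chi_d^2-d$.

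Since $\mathbb EZ=0$, $\mathbb EZ^2=2d$ and $\mathbb EZ^4\le Cd^2$, Hölder's inequality gives

$$2\,\mathbb EZ^+=\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt d}{C}.$$

By the renewal-reward theorem, the limiting ratio is at least $1+c/\sqrt d$. Reversing the test on $\|\Lambda_k\|^2$ gives a ratio of at most $1-c/\sqrt d$. $\blacksquare$

## Appendix D: Proof of Theorem 4

Fix a source $j$ and a time $s\ge1$. For (8), put $z=1$ and give each node the weight $\omega_i=1$. For (9), put $z=e$ and $\omega_i=e^{\Delta(i,j)}$. In both cases $\omega_i\le z\omega_u$ whenever $u$ can transmit to $i$.

Let $Z_r$ be the total weight of the nodes $i$ with $\tau^{(i)}_{j,s+r}\ge s$. Then $Z_0=1$. A node joins this set only when a member sends it a packet of source $j$, and each transmission has one receiver. By Definition 2,

$$\mathbb EZ_{r+1}\le(1+z\kappa/M)\,\mathbb EZ_r.$$

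For real $0\le x<k$, take $r=\lfloor x\rfloor$ and $s=k-r$ to obtain

$$\sum_i\omega_i\,\mathbb P\big(h^{(i)}_{j,k}\le x\big)\le\exp(z\kappa x/M).\tag{19}$$

With $z=1$, and for all large $k$, (19) gives

$$\frac1M\sum_i\mathbb E\,h^{(i)}_{j,k}\ge\int_0^{M\ln M/\kappa}\Big(1-\frac{e^{\kappa x/M}}M\Big)dx\ge\frac{M(\ln M-1)}\kappa.$$

With $z=e$, and for all large $k$, it gives

$$\mathbb E\,h^{(i)}_{j,k}\ge\int_0^{M\Delta(i,j)/(e\kappa)}\Big(1-\exp\big(e\kappa x/M-\Delta(i,j)\big)\Big)dx\ge\frac{M(\Delta(i,j)-1)}{e\kappa}.$$

Averaging over nodes and slots bounds $J^\pi$ from below, and (6) yields (8) and (9). $\blacksquare$
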